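\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}

\def\Os{\widehat{\Omega}_s}
\def\Ob{\widehat{\Omega}_b}
\def\bh{\widehat{\beta}}
\def\Loss{\mathcal{L}}
\def\real{\mathbb{R}}
\def\Cm{C_{\min}}
\DeclareMathOperator{\supp}{supp}

\title{A Short Proof of Sparsistency for Greedy\\ Multiple Sparse Regression}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper gives a short analysis of the forward-backward algorithm of Jalali and Sanghavi, which estimates several sparse vectors at once by adding and removing both entries and whole rows of a matrix. The hard part of the original proof is a bound on the number of selected objects. We obtain such a bound from {\em one standard inequality and one integral}, without comparing the coefficients of successive iterates.

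The original theorem is false as printed, so what we prove is a corrected version; four explicit examples show that none of the corrections can be dropped. The stopping threshold is unchanged, the error bound is halved, and the order of the restricted eigenvalue assumption grows as $\rho^2$ instead of $\rho^8$ in the restricted condition number $\rho$.
\end{abstract}

\section{Introduction}
This paper concerns {\bf multiple sparse linear regression}. An unknown matrix $\beta^*\in\real^{p\times r}$ has sparse columns $\beta^{*(1)},\ldots,\beta^{*(r)}$, called tasks, which are observed through
\[
y^{(j)}=X^{(j)}\beta^{*(j)}+z^{(j)},\qquad j=1,\ldots,r,
\]
with known designs $X^{(j)}\in\real^{n_j\times p}$ and unknown noise $z^{(j)}$. The aim is to find the support of $\beta^*$ and to approximate its values in the {\bf high-dimensional setting}, where $n_j$ may be far below $p$.

Some features may be common to many tasks and others particular to a few. Jalali and Sanghavi \cite{JS12} therefore proposed a greedy algorithm that selects both rows and single entries. Their main theorem asserts an error bound and exact recovery of both parts of the support. Restricted eigenvalues only control sparse vectors, so any proof must show that the iterates stay sparse. Their proof takes seven auxiliary lemmas, the longest of which tracks how the least-squares coefficients move in one step.

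{\bf Our Contribution:} We give a proof with two short lemmas. The excess loss of an iterate is at most an explicit function $G$ of the best gain available there. Hence the recorded gains of size at most $t$ add up to at most $G(t)$, and integrating this against $dt/t^2$ counts the selected objects.

The printed statement cannot be proved, and we change it in three places.
\begin{enumerate}
\item The shared and non-shared supports are read off from the large entries of the estimate, and all non-zero entries of $\beta^*$ must be large. The algorithm's own labels can be wrong even for identity designs without noise (Section~\ref{ex:label}), and small entries can hide a large one (Section~\ref{ex:small}). The error bound needs no condition on magnitudes.
\item A task much sparser than the average needs restricted eigenvalues at an order that depends on the other tasks. Otherwise the error can be arbitrarily large (Section~\ref{ex:local}).
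\item The row weight $w$ and backward factor $\nu$ satisfy $w\nu<1$. With no restriction the algorithm can run forever (Section~\ref{ex:cycle}). Proposition~\ref{prop:all} covers the runs that do stop, for all $w$ and $\nu$, under an assumption that may be stronger than the original one when $w>2$.
\end{enumerate}

\subsection{Related Work}
{\bf Convex optimization approaches:} The decomposition into a sparse and a row-sparse matrix is the ``dirty model'' of Jalali, Ravikumar, Sanghavi and Ruan \cite{JRSR10}, who fit it by a convex program.

{\bf Greedy methods:} The adaptive forward-backward method is due to Zhang \cite{Zhang08}. Jalali, Johnson and Ravikumar \cite{JJR11} extended it to general losses, and the proof in \cite{JS12} is modeled on theirs. Sharper bounds were later given for single entries \cite{LFY14} and for rows \cite{TXG16}; these treat one class of objects. Our passage from the error bound to support recovery follows the pattern of \cite{Zhang08,JJR11,JS12}. The inequalities in Lemma~\ref{lem:one} are standard; compare \cite{SSZ10} and \cite[Lemmas A.2 and A.3]{Zhang11}.

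The idea of bounding the support through forward progress alone comes from Zhang's analysis of Orthogonal Matching Pursuit \cite{Zhang11}, which Cohen, Dahmen and DeVore \cite{CDD15} simplified. Both proofs are inductions over the scales of the coefficients, along a growing support. The integral used here replaces that induction, tolerates removals, and avoids the logarithmic factor of \cite{Zhang11}. It is a layer-cake computation of the kind familiar from the inequalities of Hardy and Doob; we are not aware of an earlier use of it for this purpose. No result from these papers is assumed below.

\section{The Algorithm}\label{sec:alg}
We recall the procedure of \cite{JS12}, first in words and then formally. The loss is
\[
\Loss(\beta)=\sum_{j=1}^r\frac{1}{2n_j}\|y^{(j)}-X^{(j)}\beta^{(j)}\|_2^2 .
\]
An {\bf object} $o$ is either a singleton $(i,j)$, of weight $w_o=1$, or a whole row, of weight $w_o=w$. Let $\beta_o$ agree with $\beta$ on $o$ and vanish elsewhere. The {\em reward} and the {\em cost} of $o$ at $\beta$ are, respectively,
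\[
\frac{1}{w_o}\Big(\Loss(\beta)-\min_{\supp(\gamma)\subset o}\Loss(\beta+\gamma)\Big)
\qquad\text{and}\qquad
\frac{1}{w_o}\Big(\Loss(\beta-\beta_o)-\Loss(\beta)\Big).
\]
The algorithm holds a set $\Os$ of singletons and a set $\Ob$ of rows, $k$ objects in all. To {\em refit} is to minimize $\Loss$ over the matrices supported on these objects. The initial zero matrix and the results of the refits are the {\em iterates}. Ties may be broken arbitrarily.

\begin{algorithm}[ht]
\caption{Greedy Dirty Model \cite{JS12}}
\label{alg}
\begin{algorithmic}
\STATE {\bf Input:} data, threshold $\epsilon\ge0$, weight $w\in(1,r)$, factor $\nu\in(0,1)$
\STATE {\bf Initialize:} $\Os=\Ob=\emptyset$, $\bh=0$, $k=0$
\LOOP
\STATE $\mu^{(k)}\leftarrow$ the largest reward at $\bh$
\STATE {\bf if} $\mu^{(k)}\le\epsilon$ {\bf then} stop and output $\bh,\Os,\Ob$
\STATE {\em Forward step:} add an object of largest reward, refit, $k\leftarrow k+1$
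\WHILE{$k\ge1$ and some selected object has cost at most $\nu\mu^{(k-1)}$}
\STATE {\em Backward step:} remove an object of least cost, refit, $k\leftarrow k-1$
\ENDWHILE
\ENDLOOP
\end{algorithmic}
\end{algorithm}

This is the displayed Algorithm~1 of \cite{JS12}, for which their theorem is stated.\footnote{The backward test is printed there as $\nu\epsilon\mu^{(k-1)}$. The extra $\epsilon$ belongs to the convention of their appendix, which measures rewards in units of $\epsilon$. All our examples have $\epsilon=1$. Their informal description also suggests a variant that records the rewards of rows and singletons separately. We do not analyze that variant, but the examples of Sections~\ref{ex:label}--\ref{ex:local} apply to it unchanged.}

{\bf Convergence:} A forward step lowers the loss by at least $\mu^{(k)}$. A backward step raises it by at most $w\nu\mu^{(k-1)}$, because $\bh-\bh_o$ is feasible for the refit. Let $w\nu<1$. Then the non-negative quantity $\Loss(\bh)+w\nu\sum_{i<k}\mu^{(i)}$ never increases, and each forward step lowers it by at least $(1-w\nu)\mu^{(k)}>0$. The selected objects determine the residuals, so the rewards take finitely many values. Hence the algorithm stops.

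\section{Performance Guarantees}
{\em Shared and non-shared features:} For an integer $d$, let $\Omega_b^*$ be the set of rows of $\beta^*$ with more than $d$ non-zero entries, and $\Omega_s^*$ the set of non-zero entries in the other rows. (Everything below, including the examples, also holds with ``at least $d$''.) Put $s_j^*=|\Omega_b^*|+|\{i:(i,j)\in\Omega_s^*\}|$ and $s^*=\max_j s_j^*$. We assume $\beta^*\ne0$ and write $m=|\supp(\beta^*)|$, so that $m\le\sum_j s_j^*\le rs^*$.

{\bf Restricted Eigenvalue Property (REP):} Let $A_j=X^{(j)}/\sqrt{2n_j}$. Task $j$ satisfies $REP(s)$ with constants $\Cm>0$ and $\rho\ge1$ if
\[
\Cm\|\delta\|_2\le\|A_j\delta\|_2\le\rho\,\Cm\|\delta\|_2\qquad\text{whenever }\|\delta\|_0\le s .
\]
This is the form used in the proofs of \cite{JS12}. The definition printed there has $X^{(j)}X^{(j)T}$, which does not act on $\real^p$.

{\bf Gradient of the loss function:} The noise enters only through a bound $\lambda\ge\|\nabla\Loss(\beta^*)\|_\infty$ on the entries of the gradient.

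{\bf The original statement:} Theorem~1 of \cite{JS12} takes $d-1<w<d$ and assumes the following.
\begin{itemize}
\item[(A1)] Task $j$ satisfies $REP(\eta s_j^*)$, where $\eta\ge2+4r\rho^4(\rho^4-\rho^2+2)/(w\nu)$.
\item[(A2)] $\epsilon\ge4\rho^2\eta r^2s^*\lambda^2/(w\nu\Cm^2)$.
\item[(A3)] The entries in $\Omega_s^*$, and the $d$ largest entries of each row in $\Omega_b^*$, exceed $4\rho\sqrt{\epsilon}/\Cm$ in magnitude.
\end{itemize}
It asserts the bound (a) below without the factor $\frac12$, together with $\Ob=\Omega_b^*$ and $\Os=\Omega_s^*$. The corrected statement is as follows.

\begin{theorem}[Sparsistency]\label{thm}
Let $w\nu<1$ and $K=\lfloor4\rho^2m\rfloor+2$. Suppose that each task $j$ satisfies $REP(s_j^*+K)$ with constants $\Cm$ and $\rho$, and that (A2) holds with some $\eta\ge3+4r\rho^2$. Then Algorithm~\ref{alg} stops, and its output satisfies:
\begin{itemize}
\item[(a)] {\bf Error Bound:} $\displaystyle\|\bh-\beta^*\|_F\le\frac12\cdot\frac{\sqrt{rs^*}}{\Cm}\Big(\frac{\lambda\sqrt\eta}{\Cm}+2\rho\sqrt\epsilon\Big)$.
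\item[(b)] {\bf Support Recovery:} Suppose also that all non-zero entries of $\beta^*$ exceed $2\rho\sqrt\epsilon/\Cm$ in magnitude. Then the selected objects cover $\supp(\beta^*)$, each of them meets $\supp(\beta^*)$, and
\[
\supp(\beta^*)=\big\{(i,j):|\bh_i^{(j)}|>\sqrt\epsilon/\Cm\big\}.
\]
Counting these entries in each row thus gives $\Omega_b^*$ and $\Omega_s^*$ exactly.
\end{itemize}
\end{theorem}

{\bf Remark 1.} For $w\nu<1$, assumption (A1) gives $\eta\ge2+8r\rho^4\ge3+4r\rho^2$. It also gives our REP assumption whenever $s_j^*\ge2m/(3r)$, since then $(\eta-1)s_j^*\ge1+\frac{16}{3}\rho^4m\ge K$. So the theorem applies under (A1) and (A2), with their original constants, if each $s_j^*$ is at least two thirds of the average. This includes tasks of equal sparsity.

{\bf Remark 2.} Without noise we may take $\lambda=\epsilon=0$, and (a) gives $\bh=\beta^*$.

{\bf Remark 3.} The first two claims of (b) use the condition on magnitudes only for entries that the output fails to cover. So (A3) suffices for them on any run that ends with $\Ob\supset\Omega_b^*$.

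\begin{proposition}\label{prop:all}
Let $w\in(1,r)$ and $\nu\in(0,1)$ be arbitrary, and put $\bar w=\min\{w,2\}$. With $K=\lceil8\rho^4m/(\bar w\nu)\rceil$ and $\eta\ge2+8r\rho^4/(\bar w\nu)$ in Theorem~\ref{thm}, conclusions (a) and (b) hold whenever the algorithm stops.
\end{proposition}

For tasks of equal sparsity and $w\le2$, these requirements again follow from (A1). If both $w>2$ and $w\nu\ge1$, our $\eta$ may exceed the original one by a factor of up to $w/2$. We do not know whether the original value suffices for the runs that stop in that range.

\begin{proof}[Proof of Theorem~\ref{thm}]
Termination was shown in Section~\ref{sec:alg}. Put $\sigma=\lambda\sqrt{\eta rs^*}/\Cm$. The bound on $\eta$, and (A2) with $w<r$, give
\begin{equation}\label{eq:const}
s^*+K\le\eta s^*\qquad\text{and}\qquad\sigma^2\le\rho^2\sigma^2\le\nu\epsilon\le\epsilon .
\end{equation}
For an entry $e$ let $a_e=\Cm|\beta_e^*|$. For an iterate $\beta$, let $M$ be the set of entries of $\supp(\beta^*)$ that its objects do not cover, and put
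\[
E=\Loss(\beta)-\Loss(\beta^*),\qquad D=\Cm\|\beta-\beta^*\|_F .
\]
Since $\beta$ vanishes on $M$,
\begin{equation}\label{eq:miss}
\sum_{e\in M}a_e^2\le D^2 .
\end{equation}
We use two lemmas, proved in Appendices~\ref{app:one} and \ref{app:size}.

\begin{lemma}[One Iterate]\label{lem:one}
At an iterate $\beta$ with at most $K$ objects and largest reward $\mu$,
\begin{itemize}
\item[(i)] $D^2-\sigma D\;\le\;E\;\le\;2\rho\sqrt\mu\,\sum_{e\in M}a_e-D^2$;
\item[(ii)] a selected object $o$ has cost at most $\rho^2\Cm^2\|\beta_o\|_F^2/w_o$.
\end{itemize}
\end{lemma}

\begin{lemma}[Stopping Size]\label{lem:size}
Every iterate has fewer than $K$ objects.
\end{lemma}

Thus Lemma~\ref{lem:one} applies to the output, where $\mu\le\epsilon$.

(a) By (i), Cauchy--Schwarz and \eqref{eq:miss}, we have $2D^2\le\sigma D+2\rho\sqrt{\epsilon|M|}\,D$. Hence
\begin{equation}\label{eq:err}
D\le\sigma/2+\rho\sqrt{\epsilon|M|},
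\end{equation}
and (a) follows from $|M|\le rs^*$.

(b) If $M\ne\emptyset$, then \eqref{eq:miss} gives $D>2\rho\sqrt{\epsilon|M|}$. This contradicts \eqref{eq:err}, since $\sigma\le\sqrt\epsilon$. So $M=\emptyset$ and $D\le\sigma\le\sqrt\epsilon$. Every entry of $\bh$ is therefore within $\sqrt\epsilon/\Cm$ of its true value, which gives the formula for $\supp(\beta^*)$. Finally, by (ii), a selected object disjoint from $\supp(\beta^*)$ would have cost at most $\rho^2D^2\le\nu\epsilon<\nu\mu^{(k-1)}$, and the last backward loop would not have ended.
\end{proof}

\section{Counterexamples}
Each example satisfies (A1)--(A3) with $\epsilon=1$, $\nu=1/2$, $\Cm=1/3$ and $\rho=6$; the threshold in (A3) is then $72$. The first three have $r=3$, $w=3/2$ and $d=2$. Except in Section~\ref{ex:local}, there is no noise and each $A_j$ is square with singular values in $[1/3,2]$, so that REP holds at every order.

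Write $\Loss(\beta)=\sum_j\|u_j-A_j\beta^{(j)}\|_2^2$. For a unit column of $A_j$, the reward of the singleton is the squared inner product of that column with the residual, and its cost is its squared coefficient. For a row, the singleton values are summed and divided by $w$. We write $\mathbf e_i$ for the coordinate vectors and $v=b^{-1/2}(\mathbf e_1+\cdots+\mathbf e_b)$.

\subsection{A Shared Row Selected as Singletons}\label{ex:label}
Let $p=1$, $A_j=1$ and $\beta^*=(400,200,100)$. In units of $100^2$, the best singleton rewards in the three forward steps are $16$, $4$ and $1$, while the row offers $14$, $10/3$ and $2/3$. Each singleton's cost equals its reward, so nothing is removed. The output has $\Ob=\emptyset$, although $\Omega_b^*=\{1\}$. This refutes part (b) of the original theorem, and Remark~3 of \cite{JS12}, on which its proof relies.

\subsection{Small Entries Hiding a Large One}\label{ex:small}
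Let $b=200^2$ and index the features by $0,\ldots,b$. Take $A_1=A_2=I$ and $A_3=I-v\mathbf e_0^T$, whose singular values are $1$ and $(\sqrt5\pm1)/2$. Row $0$ of $\beta^*$ is $(0,0,100)$, and every other row is $(200,100,1)$. Then $u_3=100(\mathbf e_0+v)$ is orthogonal to column $0$ of $A_3$, and has inner product $1/2$ with each other column.

The algorithm selects the $b$ non-zero singletons of task 1, then those of task 2, and stops with $\bh^{(3)}=0$. It would give the same output if $\beta^{*(3)}$ were zero. So under (A3) alone, no processing of the output can recover $\Omega_s^*=\{(0,3)\}$.

\subsection{One Very Sparse Task}\label{ex:local}
Fix $\eta$ as in (A1), an integer $b\ge4\eta$, and $\tau\in(0,1)$. The features are $0,1,\ldots,b,1',\ldots,b'$. Let $A_1=I$. Let $A_2$ be the identity with each column $i'$ replaced by $\frac45\mathbf e_i+\frac35\mathbf e_{i'}$; its singular values are $1$ and $\sqrt{1\pm4/5}$. Let $A_3=I-(1-\tau)vv^T$. The non-zero entries of $\beta^*$ equal $100$ and lie at $(0,3)$ and at $(i,1)$ and $(i',2)$ for $1\le i\le b$. Only task 3 is noisy, with $u_3=100\mathbf e_0+v$.

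Here $s_3^*=1$, and $|\langle v,\delta\rangle|\le\|\delta\|_2/2$ when $\|\delta\|_0\le\eta$. Hence (A1) holds. We may take $\lambda=2\tau/\sqrt b$, so (A2) holds for small $\tau$.

In units of $100^2$, an unselected row $i\in\{1,\ldots,b\}$ has reward between $1.64/1.5$ and $1.1$, and every other object has reward at most $1$. These $b$ rows are therefore selected first. The singletons $(0,3)$ and $(i',2)$ follow, after which the loss is zero. Nothing is removed, since every selected object costs at least $2/3$ throughout. The output has $\bh^{(3)}-\beta^{*(3)}=v/\tau$. As $\tau\to0$ the error diverges while the asserted bound does not. This refutes part (a) of the original theorem.

\subsection{A Run That Never Stops}\label{ex:cycle}
Let $p=2$, $r=200$ and $w=199.5$. Let $A_1$ have unit columns with inner product $-4/5$, and let $\beta^{*(1)}=(1300,1250)^T$. For $j\ge2$, let $A_j=I$ and $\beta^{*(j)}=(300,0)^T$. In units of $300^2$, the run is as follows.
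\begin{enumerate}
\item Row $1$ is added with reward $200/199.5$; all other rewards are at most $1$.
\item The singleton $(2,1)$ is added with reward $2.25$. Now $\bh=\beta^*$.
\item Row $1$ is the cheaper object, with cost $(199+169/9)/199.5<1.1<2.25/2$. It is removed.
\item After the refit, the singleton costs $0.49<\frac12\cdot200/199.5$. It is removed.
\end{enumerate}
The algorithm is back in its initial state, so it never produces an output.

\appendix
\section{Auxiliary Lemma for Theorem~\ref{thm}}\label{app:one}
\begin{proof}[Proof of Lemma~\ref{lem:one}]
With $q(\Delta)=\sum_j\|A_j\Delta^{(j)}\|_2^2$, for all matrices $\gamma$ and $\Delta$ we have
\[
\Loss(\gamma+\Delta)=\Loss(\gamma)+\langle\nabla\Loss(\gamma),\Delta\rangle+q(\Delta).
\]
Because of the refit, $g=\nabla\Loss(\beta)$ vanishes on the selected objects. The reward of a singleton $e=(i,j)$ is $g_e^2/(4\|A_j\mathbf e_i\|_2^2)$, so $\|g\|_\infty\le2\rho\Cm\sqrt\mu$.

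(i) Column $j$ of $\Delta=\beta-\beta^*$ has at most $s_j^*+K\le\eta s^*$ non-zero entries. Hence $q(\Delta)\ge D^2$ and $\lambda\sum_e|\Delta_e|\le\sigma D$. Expanding at $\beta^*$ and at $\beta$ gives
\begin{align*}
E&=\langle\nabla\Loss(\beta^*),\Delta\rangle+q(\Delta)\ge D^2-\sigma D,\\
E&=\langle g,\Delta\rangle-q(\Delta)=-\sum_{e\in M}g_e\beta_e^*-q(\Delta)\le2\rho\sqrt\mu\sum_{e\in M}a_e-D^2 .
\end{align*}

(ii) Since $\langle g,\beta_o\rangle=0$, the cost is $q(\beta_o)/w_o$. Each column of $\beta_o$ has at most one non-zero entry, so REP applies.
\end{proof}

\section{Lemma on the Stopping Size}\label{app:size}
\begin{proof}[Proof of Lemma~\ref{lem:size}]
At any moment of the run and for $i\le k$, let $E_i$ be the value of $E$ at the latest iterate with $i$ objects. For $i<k$, the largest reward at that iterate is $\mu^{(i)}>\epsilon$. Throughout the run,
\begin{equation}\label{eq:chain}
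E_{i+1}\le E_i-\mu^{(i)}\qquad(0\le i<k).
\end{equation}
Indeed, a forward step appends one such inequality. A backward step discards the last one and replaces $E_{k-1}$ by a value at most $E_k+w\nu\mu^{(k-1)}\le E_{k-1}$, which preserves the others.

Suppose that $k$ reaches $K$, and consider the first such moment. By Lemma~\ref{lem:one}(i) and \eqref{eq:const}, $E_K\ge-\sigma^2/4\ge-\epsilon$. So $E_{K-1}>0$ by \eqref{eq:chain}. For $i\le K-2$, summing \eqref{eq:chain} and then using Lemma~\ref{lem:one}(i) with \eqref{eq:miss} gives
\[
\mu^{(i)}+\cdots+\mu^{(K-2)}\le E_i\le G(\mu^{(i)}),\qquad
G(t):=\sum_{e\in\supp(\beta^*)}\big(2\rho a_e\sqrt t-a_e^2\big)_+ ,
\]
where $x_+=\max\{x,0\}$. Given $t>0$, apply this to the least $i\le K-2$ with $\mu^{(i)}\le t$, if there is one. Since $G$ is non-negative and non-decreasing,
\[
\sum_{i=0}^{K-2}\mu^{(i)}\,\mathbf 1\{\mu^{(i)}\le t\}\le G(t).
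\]
Now integrate against $dt/t^2$ over $(0,\infty)$. Each term on the left contributes $1$. Each of the $m$ terms of $G$ contributes
\[
\int_{a_e^2/(4\rho^2)}^\infty\big(2\rho a_et^{-3/2}-a_e^2t^{-2}\big)\,dt=8\rho^2-4\rho^2=4\rho^2 .
\]
Thus $K-1\le4\rho^2m$, contrary to the definition of $K$.
\end{proof}

\section{Proof of Proposition~\ref{prop:all}}
This appendix is not needed for Theorem~\ref{thm}. The new $K$ and $\eta$ still satisfy \eqref{eq:const}. So Lemma~\ref{lem:one} and the derivation of (a) and (b) are unchanged, and it remains to show that $k$ never exceeds $K$.

As in \cite{JS12}, consider the first violation: the algorithm is about to take a forward step from an iterate $\beta$ with $K$ objects. No earlier iterate had more objects, so $\beta$ was itself produced by a forward step, of reward $\mu=\mu^{(K-1)}>\epsilon\ge\sigma^2$. Before that step, the excess loss was at most $G(\mu)\le\rho^2m\mu$. Hence, at $\beta$,
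\[
\tfrac34D^2-\sigma^2\le D^2-\sigma D\le E\le\rho^2m\mu-\mu,
\qquad\text{so}\qquad D^2\le\tfrac43\rho^2m\mu .
\]
At most $m$ singletons and $m$ rows meet $\supp(\beta^*)$, so at least $K-2m$ selected objects are disjoint from it. Each of them costs more than $\nu\mu$, because the backward loop has ended. Summing Lemma~\ref{lem:one}(ii) over these singletons and these rows separately gives
\[
\Big(\frac{8}{\bar w}-2\Big)\rho^4m\mu\le(K-2m)\nu\mu<\Big(1+\frac1{\bar w}\Big)\rho^2D^2\le\frac43\Big(1+\frac1{\bar w}\Big)\rho^4m\mu .
\]
This forces $\bar w>2$, a contradiction. \qed

\end{document}
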